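# A short convergence proof for the identification of the gain system with quantized observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo and Zhao proposed a recursive projection algorithm for identifying a scalar gain from quantized observations. They obtained its convergence rate by a descending induction on high-order moments of the estimation error. This paper gives a shorter proof, which treats single and multiple thresholds together. The setting is theirs: a known bound on the parameter, independent Gaussian noise, bounded deterministic inputs and a positive algorithm gain. Firstly, the squared error is multiplied by an exponential weight, chosen so that the contraction rate at the true parameter holds on the whole parameter set. Secondly, one Taylor expansion gives a recursive inequality, from which almost sure and mean-square convergence follow. Under their condition on the quantization values, the same inequality gives their bound on the convergence rate, with the same constant. Persistent excitation can be weakened to divergence of the input energy. Finally, the quantization values minimizing the bound are found by completing a square.

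**Keywords** system identification, quantized observation, persistent excitation, stochastic approximation, Lyapunov function, convergence rate

## 1 Introduction

Since Robbins and Monro introduced stochastic approximation [1] in 1951, recursions driven by small noisy corrections have become a basic tool of estimation and control. Their analysis usually starts from a recursive inequality for the squared error. Convergence rates are read from it by Chung's method [2], and almost sure convergence by the supermartingale method [3].

Such recursions are well suited to quantized sensors, which report only the interval containing the output. Refs. [4, 5] identified systems with these sensors by empirical measures under periodic inputs. For the gain system, Guo and Zhao [6] removed the periodicity by centering the thresholds at the predicted output. They proved that their projection algorithm converges under bounded persistent excitations, and gave an explicit asymptotic bound on its mean-square error. These results, Theorems 1, 2, 4 and 5 of [6], are the subject of this paper.

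The difficulty is that a quantized correction saturates. The rate bound depends on the slope of the mean correction at the true parameter. The inequality for the squared error, however, sees only the worst ratio of correction to error over the parameter set, which can be far smaller. Ref. [6] closes this gap in stages. It shows that a sufficiently high moment is $o(1/k)$, descends through the even moments, and inserts them into a high-order expansion of the noise distribution function. This takes four auxiliary lemmas and two results of [7]. High-order moment estimates also appear in the later efficiency proofs for vector parameters and fixed thresholds [8, 9]. For general results on moments of modified Robbins–Monro procedures, see [10].

Exponentially weighted Lyapunov functions are a known remedy for saturation, and they are the closest precedent for the method used here. For an objective function $\Phi$, Ref. [11] used functions of the form $\Phi^p\mathrm e^{\varphi(\Phi)}$, and Ref. [12] applied $\Phi^p\mathrm e^{\Phi}$ to recursive quantile estimation. Both bound the moments of the unaveraged iterates for steps $k^{-a}$ with $a<1$, without identifying the leading constant. Ref. [13] joined a power near the root to an exponential far from it, and obtained finite-time moment bounds that include steps of order $1/k$.

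This paper takes the weight $x^2\mathrm e^{Lx^2}$ from that family and tunes $L$ so that no part of the slope at the true parameter is lost. The resulting inequality already contains the constants of [6]. The moment induction and the high-order expansion disappear, and multiple thresholds need no separate argument. Apart from calculus and dominated convergence, the only result quoted is that a nonnegative supermartingale converges almost surely to a finite limit [14]. The assumptions are those used in [6], with a weaker excitation condition. One of them, positivity of the gain, is implicit there and cannot be omitted (Remark 2).

The remaining sections are arranged as follows. Section 2 states the problem. Section 3 recalls the algorithm and proves its convergence and convergence rate. Section 4 derives the optimal quantization scheme. Section 5 gives a numerical example, and Section 6 concludes. The elementary properties of the gain are proved in the Appendix.

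## 2 Problem formulation

Consider the gain system

$$y_k=\phi_k\theta+d_k,\quad k=1,2,\dots, \tag{1}$$

with scalar input $\phi_k$, unknown parameter $\theta$ and noise $d_k$. The output $y_k$ is observed only through comparisons with finitely many adjustable thresholds. The task is to estimate $\theta$ from the inputs and these comparisons.

**Assumption 1.** $\theta\in\Theta=[-\bar\theta,\bar\theta]$ for a known constant $0<\bar\theta<\infty$.

**Assumption 2.** The $d_k$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Their density and distribution function are denoted by $f$ and $F$.

**Assumption 3.** The inputs are deterministic, $|\phi_k|\leqslant M<\infty$, and $S_k=\sum_{i=1}^k\phi_i^2\to\infty$.

**Remark 1.** Ref. [6] assumes persistent excitation, $\liminf_{k\to\infty}S_k/k>0$, which implies $S_k\to\infty$. Its proofs also treat the inputs as deterministic.

## 3 Identification with single or multiple thresholds

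### 3.1 Identification algorithm

Fix $N\geqslant1$, thresholds $0=c_1<c_2<\dots<c_N<c_{N+1}=\infty$, quantization values $\beta_1,\dots,\beta_N>0$ and a constant $\gamma>0$. Put $\rho_i=\beta_i/\gamma$. Let $Q$ be the odd function with $Q(s)=\rho_i$ for $s>0$ and $c_i\leqslant s<c_{i+1}$. Starting from $\hat\theta_0\in\Theta$ and $P_0>0$, the algorithm of [6] is

$$\hat\theta_k=\Pi_\Theta\{\hat\theta_{k-1}+a_k\phi_kq_k\},\qquad a_k=\frac{P_{k-1}}{1+P_{k-1}\phi_k^2}, \tag{2}$$

$$P_k=(1-\alpha_k)P_{k-1},\qquad \alpha_k=\gamma a_k\phi_k^2, \tag{3}$$

$$q_k=\gamma\,Q(y_k-\phi_k\hat\theta_{k-1}), \tag{4}$$

where $\Pi_\Theta(x)$ is the point of $\Theta$ nearest to $x$. This is algorithm (17)–(19) of [6]. For $N=1$ it is the binary algorithm (6)–(8) of [6], apart from the null event $y_k=\phi_k\hat\theta_{k-1}$.

**Assumption 4.** $P_k>0$ for all $k$.

**Remark 2.** Assumption 4 holds whenever $(\gamma-1)P_0M^2<1$, and hence for every $P_0$ if $\gamma\leqslant1$ (see the Appendix). Ref. [6] asserts positivity for all $\gamma$ and $P_0$ and relies on it, but it can fail. If $\gamma=2$, $P_0=1$ and $\phi_k\equiv1$, then $P_k=0$ for all $k\geqslant1$. The estimate then stays at $\hat\theta_1$ and is not consistent. If the recursion is well defined and $P_k$ is positive only from some time on, the proofs below can be started at that time.

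The following facts correspond to Proposition 1 of [6]. Their proof is in the Appendix.

**Proposition 1.** Under Assumptions 3 and 4, $0\leqslant\alpha_k<1$, $P_k$ decreases to $0$, and

$$\alpha_k\to0,\qquad \sum_{k=1}^\infty\alpha_k=\infty,\qquad \gamma P_kS_k\to1 .$$

### 3.2 Properties of the identification algorithm

With $f(\infty)=0$ and $F(\infty)=1$, write

$$g_i=f(c_i)-f(c_{i+1})>0,\qquad p_i=F(c_{i+1})-F(c_i)>0 .$$

Since $-f'(s)=sf(s)/\sigma^2$, the two constants that govern the algorithm can be written as

$$\lambda=4\sum_{i=1}^N\rho_ig_i=\frac4{\sigma^2}\int_0^\infty Q(s)\,sf(s)\,\mathrm ds,\qquad \nu=2\sum_{i=1}^N\rho_i^2p_i=EQ^2(d_1). \tag{5}$$

Choose $L>0$ such that

$$\mathrm e^{M^2x^2/(2\sigma^2)}\leqslant1+Lx^2\quad\text{for }|x|\leqslant2\bar\theta. \tag{6}$$

The left side is convex in $x^2$, so $L=(\mathrm e^{2M^2\bar\theta^2/\sigma^2}-1)/(4\bar\theta^2)$ will do. Define

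$$V(x)=x^2\mathrm e^{Lx^2}.$$

Then $V(x)\geqslant x^2$, $V$ increases with $|x|$, $V''\geqslant0$ and $V''(0)=2$. The next lemma is the reason for this choice.

**Lemma 1.** Under Assumption 2, for $|x|\leqslant2\bar\theta$ and $|\phi|\leqslant M$,

$$\phi\,V'(x)\,EQ(d_1-\phi x)\leqslant-\lambda\phi^2V(x).$$

*Proof.* Put $z=\phi x$. We have $EQ(d_1-z)=\int_{\mathbb R}Q(s)f(s+z)\,\mathrm ds$ and $f(s+z)=f(s)\mathrm e^{-z^2/(2\sigma^2)}\mathrm e^{-sz/\sigma^2}$. Since $Q$ is odd and $\sinh t\geqslant t$ for $t\geqslant0$, (5) gives

$$z\,EQ(d_1-z)=-2\mathrm e^{-z^2/(2\sigma^2)}\int_0^\infty Q(s)f(s)\,z\sinh\frac{sz}{\sigma^2}\,\mathrm ds\leqslant-\frac\lambda2z^2\mathrm e^{-z^2/(2\sigma^2)}.$$

Multiply by $2(1+Lx^2)\mathrm e^{Lx^2}$. As $V'(x)=2x(1+Lx^2)\mathrm e^{Lx^2}$, we obtain

$$\phi\,V'(x)\,EQ(d_1-\phi x)\leqslant-\lambda\phi^2V(x)\,(1+Lx^2)\,\mathrm e^{-\phi^2x^2/(2\sigma^2)}.$$

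By (6), the product of the last two factors is at least $1$. ∎

Now let $\tilde\theta_k=\hat\theta_k-\theta$, $V_k=V(\tilde\theta_k)$ and $\mathcal F_k=\sigma(d_1,\dots,d_k)$, and put

$$Q_k=Q(d_k-\phi_k\tilde\theta_{k-1}),\qquad u_k=a_k\phi_kq_k=\gamma a_k\phi_kQ_k .$$

We have $|\tilde\theta_k|\leqslant2\bar\theta$ and $|u_k|\leqslant\gamma MP_{k-1}\max_i\rho_i$. The projection does not increase the distance to $\theta$, so Taylor's formula gives

$$V_k\leqslant V(\tilde\theta_{k-1}+u_k)=V_{k-1}+V'(\tilde\theta_{k-1})u_k+r_ku_k^2,\qquad r_k=\int_0^1(1-s)V''(\tilde\theta_{k-1}+su_k)\,\mathrm ds .$$

The arguments of $V''$ stay in a fixed bounded interval. Hence $r_k$ and $w_k=r_kQ_k^2$ lie in $[0,C]$ for a constant $C$.

Since $d_k$ is independent of $\mathcal F_{k-1}$, Lemma 1 bounds the conditional expectation of the linear term by $-\lambda\alpha_kV_{k-1}$. Also $u_k^2=\gamma\alpha_ka_kQ_k^2\leqslant\gamma\alpha_kP_{k-1}Q_k^2$. Therefore

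$$E[V_k\,|\,\mathcal F_{k-1}]\leqslant(1-\lambda\alpha_k)V_{k-1}+\gamma\alpha_kP_{k-1}E[w_k\,|\,\mathcal F_{k-1}]. \tag{7}$$

Both main theorems follow from this inequality.

**Theorem 1.** For system (1) under Assumptions 1–4, the error of algorithm (2)–(4) satisfies

$$\lim_{k\to\infty}\tilde\theta_k=0\ \text{ a.s.},\qquad\lim_{k\to\infty}E\tilde\theta_k^2=0 .$$

*Proof.* Let $W_k=V_k+C\gamma P_k$. Since $\alpha_kP_{k-1}=P_{k-1}-P_k$, (7) implies

$$E[W_k\,|\,\mathcal F_{k-1}]\leqslant W_{k-1}-\lambda\alpha_kV_{k-1}.$$

Thus $W_k$ is a nonnegative supermartingale and converges almost surely. So does $V_k$, because $P_k\to0$. Taking expectations and summing gives $\lambda E\sum_k\alpha_kV_{k-1}\leqslant W_0<\infty$. As $\sum_k\alpha_k=\infty$, the limit of $V_k$ is $0$ almost surely. Hence $\tilde\theta_k\to0$ almost surely, and $E\tilde\theta_k^2\to0$ by dominated convergence. ∎

**Theorem 2.** Under Assumptions 1–4, if $\lambda>1$, that is, $\sum_{i=1}^N\rho_i(f(c_i)-f(c_{i+1}))>1/4$, then

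$$\limsup_{k\to\infty}\Big(E\tilde\theta_k^2\cdot\sum_{i=1}^k\phi_i^2\Big)\leqslant R(N):=\frac{\nu}{\lambda-1}=\frac{2\sum_{i=1}^N\rho_i^2\big(F(c_{i+1})-F(c_i)\big)}{4\sum_{i=1}^N\rho_i\big(f(c_i)-f(c_{i+1})\big)-1}.$$

In particular, $E\tilde\theta_k^2=O(1/k)$ if in addition $\liminf_{k\to\infty}S_k/k>0$.

*Proof.* By Theorem 1 and $u_k\to0$, we have $r_k\to V''(0)/2=1$ almost surely. Next, $E[Q_k^2|\mathcal F_{k-1}]=G(\phi_k\tilde\theta_{k-1})$, where $G(z)=EQ^2(d_1-z)$. The function $G$ is bounded and continuous, because $Q^2$ is a step function and $F$ is continuous. Dominated convergence gives

$$Ew_k=EG(\phi_k\tilde\theta_{k-1})+E[(r_k-1)Q_k^2]\to G(0)=\nu .$$

Fix $K>\nu/(\lambda-1)$ and put $Z_k=EV_k-K\gamma P_k$. For all large $k$ we have $Ew_k\leqslant K(\lambda-1)$, so (7) and (3) yield

$$Z_k\leqslant(1-\lambda\alpha_k)EV_{k-1}+K\gamma P_{k-1}\big((\lambda-1)\alpha_k-(1-\alpha_k)\big)=(1-\lambda\alpha_k)Z_{k-1}.$$

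For large $k$ we also have, by $\alpha_k\to0$ and Bernoulli's inequality,

$$0\leqslant1-\lambda\alpha_k\leqslant(1-\alpha_k)^\lambda=(P_k/P_{k-1})^\lambda .$$

Hence $\max(Z_k,0)/P_k^\lambda$ is eventually nonincreasing, and

$$E\tilde\theta_k^2\leqslant EV_k\leqslant K\gamma P_k+O(P_k^\lambda)=(K+o(1))\gamma P_k .$$

Multiply by $S_k$, use $\gamma P_kS_k\to1$, and let $K$ decrease to $\nu/(\lambda-1)$. ∎

Theorems 1 and 2 contain Theorems 4 and 5 of [6]. Taking $N=1$ gives its Theorems 1 and 2, as follows.

**Corollary 1.** Let $N=1$, $\rho=\beta_1/\gamma$ and $B=2/(\sqrt{2\pi}\sigma)$. Under Assumptions 1–4, the estimate converges to $\theta$ almost surely and in mean square. If $2B\rho>1$, then

$$\limsup_{k\to\infty}S_kE\tilde\theta_k^2\leqslant\frac{\rho^2}{2B\rho-1}.$$

*Proof.* Here $g_1=B/2$ and $p_1=1/2$, so $\lambda=2B\rho$ and $\nu=\rho^2$. ∎

**Remark 3.** The proof of Theorem 1 is the argument of Robbins and Siegmund [3]. Subtracting a multiple of $P_k$ in the proof of Theorem 2 is a Chung-type comparison [2], also used in Lemma A5 of [6]. The saving comes from Lemma 1: the weight restores the full coefficient $\lambda$, and since $V''(0)=2$ for every $L$, it leaves $\nu$ unchanged.

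**Remark 4.** The proof of Theorem 1 applies unchanged to $\mathcal F_{k-1}$-measurable inputs, provided $|\phi_k|\leqslant M$, $S_k\to\infty$ and $P_k>0$ hold almost surely. The proof of Theorem 2 uses that $P_k$ is deterministic.

**Remark 5.** Normality enters the argument only through Lemma 1. Suppose instead that the noise is i.i.d. with a continuous symmetric density, and define $\lambda=4\sum_i\rho_ig_i$ and $\nu=EQ^2(d_1)$. Assume that $\lambda>0$ and that $h(z)=-EQ(d_1-z)$ is positive for $z>0$. For $N=1$, both conditions follow from $f(0)>0$.

The function $h$ is odd and continuously differentiable, with $h'(0)=\lambda/2$. So $2h(z)/z$ extends to a positive continuous function equal to $\lambda$ at $0$. Given $0<\lambda'<\lambda$, there is therefore an $\ell>0$ with $(1+\ell z^2)\,2h(z)/z\geqslant\lambda'$ for $|z|\leqslant2\bar\theta M$. Lemma 1 then holds with $L=\ell M^2$ and with $\lambda'$ in place of $\lambda$. Letting $\lambda'$ increase to $\lambda$ gives Theorems 1 and 2 for such noise.

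## 4 Optimal scheme of quantization values and thresholds

We return to Gaussian noise and minimize the bound $R(N)$ subject to $\lambda>1$. For thresholds $c=(c_1,\dots,c_N)$, put

$$J(c)=2\sum_{i=1}^N\frac{g_i^2}{p_i},\qquad\rho_i^*=\frac{g_i}{p_iJ(c)} .$$

The quantity $J(c)$ is the Fisher information of the quantized noise with respect to location. For its role in adaptive quantization, see also [15].

**Theorem 3.** Under Assumption 2, the following hold.

i) For fixed thresholds, the minimum of $R(N)$ subject to $\lambda>1$ is $1/J(c)$. It is attained exactly at $\rho_i=\rho_i^*$, $i=1,\dots,N$.

ii) $J$ attains its maximum over the thresholds. The joint minimum of $R(N)$ is $1/\max_cJ(c)$, and it is strictly decreasing in $N$.

*Proof.* i) Expanding the square gives $2\sum_ip_i(\rho_i-\rho_i^*)^2=\nu-(\lambda-1)/J$. Hence

$$R(N)=\frac1J+\frac2{\lambda-1}\sum_{i=1}^Np_i(\rho_i-\rho_i^*)^2 .$$

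The values $\rho_i^*$ are positive and give $\lambda=2$, so they are admissible.

ii) Allow $0\leqslant c_2\leqslant\dots\leqslant c_N\leqslant\infty$, with empty cells contributing $0$ to $J$. By the Cauchy–Schwarz inequality, $g_i^2/p_i\leqslant\sigma^{-4}\int_{c_i}^{c_{i+1}}s^2f(s)\,\mathrm ds$. Thus $J$ is continuous on this compact set and has a maximum.

Split a nonempty cell into two nonempty cells with data $(g',p')$ and $(g'',p'')$. The numbers $\sigma^2g'/p'$ and $\sigma^2g''/p''$ are the conditional means of $d_1$ on disjoint intervals, so they differ. The Cauchy–Schwarz inequality is then strict:

$$\frac{(g'+g'')^2}{p'+p''}<\frac{g'^2}{p'}+\frac{g''^2}{p''}.$$

Splitting therefore strictly increases $J$. A maximizer has no empty cell, since a redundant threshold could be used to split another cell. For the same reason, the maximum strictly increases with $N$. ∎

**Remark 6.** Theorem 3 gives Theorem 7 and Corollary 1 of [6]. For $N=1$ it gives $\rho^*=1/B$ and $R(1)=1/B^2$, which is Theorem 3 of [6]. Ref. [6] describes the optimal values through the ratios $k_j=\rho_j^*/\rho_{j+1}^*$, which here equal $g_jp_{j+1}/(p_jg_{j+1})$. Its printed formula for $k_j$ agrees with this once $k_i$ in the two sums is read as $\prod_{l=i}^{j-1}k_l$, as its derivation requires.

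**Remark 7.** Let $N\to\infty$ with $\max_{2\leqslant i\leqslant N}(c_i-c_{i-1})\to0$, $c_N\to\infty$, $c_i\leqslant\rho_i\leqslant c_{i+1}$ and $\rho_N-c_N$ bounded. Then $Q(s)\to s$ pointwise, and $|Q(s)-s|$ is uniformly bounded. By (5) and dominated convergence, $\lambda\to2$ and $\nu\to\sigma^2$, so $R(N)\to\sigma^2$. This is Theorem 6 of [6] with a restriction on $\rho_N$ added. Some restriction is needed, because for fixed $N$ the bound $R(N)$ tends to infinity with $\rho_N$.

## 5 Numerical example

Take $\sigma=1$, $M=8$ and $\bar\theta=10$, as in the simulation of [6].

1) *Effect of the weight.* Let $N=1$ and $\rho=1/B=\sqrt{\pi/2}$, so that $\lambda=2$. For the unweighted function $x^2$, the best coefficient in Lemma 1 is

$$\inf_{0<z\leqslant160}\frac{2\rho\,(2F(z)-1)}{z}\approx0.0157 .$$

For $x^{2m}$ it is $m$ times this number, and first exceeds $1$ at $m=64$. An induction on moments over this range must therefore start at order at least $128$. The function $V$ has the coefficient $2$ directly. The constant $L$ is very large here, so the proof does not provide useful finite-time bounds.

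2) *Optimal values.* Let $N=2$ and $c_2=1$. Then $(g_1,g_2)\approx(0.15697,\,0.24197)$ and $(p_1,p_2)\approx(0.34134,\,0.15866)$. Theorem 3 gives $(\rho_1^*,\rho_2^*)\approx(0.5211,\,1.7283)$ and $R(2)\approx1.1332$. These agree with the values in Subsection 4.3 of [6].

## 6 Conclusion

For the scalar gain system with Gaussian noise, a known parameter bound, bounded deterministic inputs of divergent energy and a positive algorithm gain, the convergence theorems of Guo and Zhao were derived from the single inequality (7). The same inequality gave their rate bound under their condition $\lambda>1$. One weighted square replaced the induction on moments, and a completed square gave the optimal quantization values.

The argument uses the scalar parameter both in the projection step and in Lemma 1. It would be useful to find a comparable weight for vector parameters, and to obtain the rate bound for inputs generated by feedback.

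## Appendix

**Proof of Proposition 1.** By (3) and Assumption 4, $0\leqslant\alpha_k<1$ and $P_k$ is nonincreasing. Put $b_k=1+(1-\gamma)P_{k-1}\phi_k^2$. Then (3) can be written as

$$P_k=\frac{b_kP_{k-1}}{1+P_{k-1}\phi_k^2}. \tag{A1}$$

It follows that $0<b_k\leqslant1+P_0M^2$ and $P_k^{-1}-P_{k-1}^{-1}=\gamma\phi_k^2/b_k$. Therefore

$$P_k^{-1}=P_0^{-1}+\gamma\sum_{i=1}^k\frac{\phi_i^2}{b_i}\geqslant\frac{\gamma S_k}{1+P_0M^2}\to\infty. \tag{A2}$$

Thus $P_k\to0$, $\alpha_k\leqslant\gamma M^2P_{k-1}\to0$ and $b_k\to1$. Since $b_k\to1$ and $S_k\to\infty$, the equality in (A2) gives $P_k^{-1}/(\gamma S_k)\to1$. Finally, for every $m$,

$$\sum_{k>m}\alpha_k=\sum_{k>m}\frac{P_{k-1}-P_k}{P_{k-1}}\geqslant\frac1{P_m}\sum_{k>m}(P_{k-1}-P_k)=1,$$

so $\sum_k\alpha_k$ diverges. ∎

**The sufficient condition in Remark 2.** Suppose that $(\gamma-1)P_0M^2<1$. If $0<P_{k-1}\leqslant P_0$, then $0<b_k\leqslant1+P_{k-1}\phi_k^2$, and (A1) gives $0<P_k\leqslant P_{k-1}$. Assumption 4 follows by induction. ∎
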